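# An Iterated-Logarithm Barrier for Confusion-Based Online Learning on Hinge-Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small an online learner can make the operator norm of its confusion matrix on data that are separable in the sense of Ralaivola's `COPA` algorithm. We consider adversarial sequences in the unit ball of a Hilbert space, with $n$ examples from each of $Q$ classes, on which some linear classifier with class vectors of norm at most $B$ has zero hinge loss. For $B\ge12$, the minimax norm of the empirical online confusion is, up to universal constants,
$$\min\left\{1,\ \frac{B^2+\sqrt{\log_2\log_2(4\min\{Q,n\})}}{n}\right\}.$$
In particular, no learner has a guarantee of the form $f(B)/n$. The lower bound comes from a tournament between the classes, and it is matched by an algorithm that arbitrates between $Q$ Perceptrons. We also show that learners with linear hypotheses, `COPA` included, need order $QB^2$ examples per class to guarantee a small hinge confusion.

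## 1 Introduction

Ralaivola [15] proposed to judge an online multiclass learner by the operator norm of its confusion matrix. He bounded the online confusion risk by its empirical counterpart plus a remainder, of order $Q\sqrt{\log Q/n}$ for bounded losses and $Q$ classes of size $n$. He then designed `COPA` to make the empirical term small. He gave no bound on that term, and closed by asking about a regret-style analysis and about confusion matrices of infinite dimension. The stability and PAC-Bayesian bounds on the confusion norm [12, 13, 9] also have remainders that grow polynomially with $Q$.

We ask how much of this dependence on $Q$ is necessary when a linear classifier with class vectors of norm at most $B$ has zero loss. Each class can then be told from the others with $O(B^2)$ mistakes, by Novikoff's argument [14]. One may therefore hope for a confusion norm of order $B^2/n$, however many classes there are.

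Existing methods fall well short of this. The mistake bound of the multiclass Perceptron [5] gives $O(QB^2/n)$. Running one Perceptron per class and resolving their conflicts arbitrarily, as [3] does with bandit feedback, gives $O(\sqrt Q\,B^2/n)$ with full feedback. The online guarantees of [10] for general functions of the confusion matrix assume i.i.d. data, and their adversarial counterexample concerns another metric. We know of no earlier minimax result for the confusion norm on separable sequences.

**Contributions.** We show that the hoped-for bound is false, and that it fails by exactly an additive term of order $\sqrt{\log\log\min\{Q,n\}}/n$. We also measure the cost of two natural restrictions on the learner. For fixed $B\ge12$ and growing $n$, the best guarantees that hold uniformly in $Q$ on such sequences are as follows.

| Hypotheses of the learner | Hinge confusion norm |
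|---|---|
| linear, as in `COPA` | $\Theta(1)$ |
| a single label, chosen deterministically | $\Theta(1/\sqrt n)$ |
| unrestricted | $\Theta(\sqrt{\log\log n}\,/\,n)$ |

**Outline of the paper.** Section 2 defines the minimax problem. Section 3 proves the lower bound and presents the matching algorithm. Section 4 treats restricted learners.

## 2 Problem and Motivation

### 2.1 Notation

The label set is $\mathcal Y=\{1,\dots,Q\}$ with $Q\ge2$, and $\gamma\doteq1/(Q-1)$. The input space $\mathcal X$ is the unit ball of an infinite-dimensional real Hilbert space. A *hypothesis* is a map $h:\mathcal X\to\mathbb R^Q$ whose coordinates sum to zero. It is *linear* if $h(x)_q=\langle w_q,x\rangle$ with $\sum_qw_q=\mathbf 0$. We use the hinge losses of [11], on which `COPA` is built:
$$\ell_q(h,x)\doteq|h(x)_q+\gamma|_+ .$$

An online algorithm computes $h_{t-1}$ from the first $t-1$ examples of a sequence $\{(x_t,y_t)\}_{t=1}^T$. Algorithms are deterministic unless stated otherwise. Let $T_p$ be the number of examples of class $p$. The *empirical online confusion* $\widehat{\mathcal C}$ of [15, Definition 4] has zero diagonal and entries
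$$\widehat{\mathcal C}_{pq}\doteq\frac1{T_p}\sum_{t:\,y_t=p}\ell_q(h_{t-1},x_t),\qquad p\ne q.$$

We write $\|\cdot\|$ for the operator norm, $\mathbf 1$ for the all-ones vector, and $c_1,c_2$ for positive universal constants that may change between statements. On nonnegative $Q\times Q$ matrices, the norm is nondecreasing in every entry and is at least the Euclidean norm of any row. It also satisfies
$$\frac{\mathbf 1^\top M\mathbf 1}{Q}\le\frac{\|M\mathbf 1\|_2}{\sqrt Q}\le\|M\|\le\sqrt{(\text{largest row sum})\cdot(\text{largest column sum})}.\tag{1}$$

### 2.2 From Hinge Losses to Mistake Matrices

**Definition 1** (Separability). A collection of labelled points is *$B$-separable* if there are vectors $w_1,\dots,w_Q$ with $\sum_qw_q=\mathbf 0$ and $\max_q\|w_q\|_2\le B$ such that $\langle w_q,x\rangle\le-\gamma$ for each of its points $(x,y)$ and each $q\ne y$.

This says that a linear hypothesis has zero hinge loss. It implies $\langle w_y,x\rangle\ge1$.

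**Definition 2** (Minimax Confusion). Let $\mathcal S(Q,n,B)$ be the set of $B$-separable sequences with $T_p=n$ for all $p$. Define
$$V(Q,n,B)\doteq\inf_{\mathcal A}\ \sup_{\mathcal S(Q,n,B)}\|\widehat{\mathcal C}\|,$$
where the online algorithm $\mathcal A$ may know $Q$, $n$ and $B$.

It is convenient to replace scores by probabilities, as in [7]. Since $\sum_q\ell_q(h,x)\ge Q\gamma\ge1$, we may set
$$\mu_t(q)\doteq\frac{\ell_q(h_{t-1},x_t)}{\sum_r\ell_r(h_{t-1},x_t)},\qquad M_{pq}\doteq\sum_{t:\,y_t=p}\mu_t(q)\quad(p\ne q),\qquad M_{pp}\doteq0 .$$
The *mistake matrix* $M$ holds the expected confusion counts of the predictor that draws its label from $\mu_t$.

**Lemma 1.** *For every algorithm, $\widehat{\mathcal C}_{pq}\ge M_{pq}/T_p$. Conversely, every rule that chooses a distribution $\mu_t$ from $x_t$ and the past is realized by hypotheses with $\widehat{\mathcal C}_{pq}\le2M_{pq}/T_p$.*

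*Proof.* The first claim holds because $\mu_t(q)\le\ell_q(h_{t-1},x_t)$. For the second, the scores $Q\gamma\mu_t-\gamma\mathbf 1$ sum to zero and have losses $Q\gamma\mu_t(q)\le2\mu_t(q)$. $\square$

We say that the learner *names* $q$ if $\mu_t(q)=1$, and that it *spreads* if $\mu_t$ is uniform. Spreading resembles a "don't know" answer [16], except that its cost is not additive. If it is used $\sigma_p$ times on class $p$, it contributes about $\|\sigma\|_2/\sqrt Q$ to the norm. The iterated logarithm comes from balancing this cost against that of naming wrong labels.

## 3 Bounds on the Minimax Confusion via Tournaments and COAR

### 3.1 Matches between Classes

Fix orthonormal vectors $e_1,\dots,e_Q,z_0,z_1,\dots$, and identify $\mathbb R^Q$ with the span of the $e_q$. For $B\ge12$, let $\kappa\doteq\lfloor B^2/128\rfloor$, so that $\kappa\ge\max\{1,B^2/256\}$. Our constructions rest on the next lemma, which is proved in the appendix.

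**Lemma 2.** *Let finitely many vectors $\xi_i\in\mathbb R^Q$ satisfy $\|\xi_i\|_2^2\le8$ for all $i$ and $\sum_i\xi_{i,q}^2\le\kappa$ for all $q$. Then the points $(e_p+\xi_i+z_i)/4$, each labelled by its $p$, lie in $\mathcal X$ and form a $B$-separable collection.*

**Definition 3** (Match). A *match* between distinct classes $p$ and $q$ at time $t$ is the point $x_t=(e_p+e_q+z_t)/4$, labelled either $p$ or $q$. Its label is the *winner*, and the other class is the *loser*.

The point does not depend on the winner, who can thus be chosen after $\mu_t$ is known.

Call a series of matches *legal* if every class loses at most $\kappa$ times and wins at most $n$ times. Such a series can be padded with points $(e_p+z_t)/4$ of label $p$ until every class has $n$ examples. The result belongs to $\mathcal S(Q,n,B)$: apply Lemma 2 with $\xi_t=e_{\text{loser}}$ for matches and $\xi_t=\mathbf 0$ for padding. Padding cannot decrease $\|M\|$.

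### 3.2 Main Result

Let $\Lambda(N)\doteq\log_2\log_2(4N)$.

**Theorem 1.** *For all $Q\ge2$, $n\ge1$ and $B\ge12$, with $\Lambda=\Lambda(\min\{Q,n\})$,*
$$c_1\min\left\{1,\frac{B^2+\sqrt\Lambda}{n}\right\}\le V(Q,n,B)\le c_2\min\left\{1,\frac{B^2+\sqrt\Lambda}{n}\right\}.$$

*Proof.* The zero hypothesis has $\|\widehat{\mathcal C}\|=1$, and Theorem 2 below gives the rest of the upper bound. For the lower bound, fix an algorithm and let $\lambda$ be the supremum of $\|M\|$ over legal series. By Lemma 1, it suffices to show that
$$\lambda\ge\min\{\kappa,n\}/6\qquad\text{and}\qquad\lambda\ge\sqrt\Lambda/14.\tag{2}$$

For the first inequality, form $\lfloor Q/2\rfloor\ge Q/3$ disjoint pairs of classes, and let each pair play $\min\{\kappa,n\}$ matches. Always choose a winner of probability at most $1/2$. Each match adds at least $1/2$ to $\mathbf 1^\top M\mathbf 1$, and (1) gives the inequality.

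For the second, we prove that for every integer $j\ge1$,
$$\min\{Q,n\}\ge(64j)^{2^j}\quad\Longrightarrow\quad\lambda^2\ge j/4.\tag{3}$$
Assume the left side, and suppose that $\lambda^2<j/4$. Let $r_0=1$ and $r_{i+1}=64jr_i^2$. Then $64jr_i=(64j)^{2^i}$, so $r_j\le\min\{Q,n\}$.

We build a legal series and pools $\mathcal Y=P_0\supseteq P_1\supseteq\dots\supseteq P_j$ with $|P_i|\ge Q/r_i$. When $P_i$ is formed, each of its members has played exactly $i$ matches, has won them all, and has at least $i$ entries of size $1/2$ or more in its row of $M$.

Given $P_i$ with $i<j$, put $g=8jr_i$. Since $Q\ge r_{i+1}$, we have $|P_i|\ge2g$. We can therefore form at least
$$\left\lfloor\frac{|P_i|}{2g}\right\rfloor\ge\frac{Q}{4gr_i}$$
disjoint groups in $P_i$, each made of one *host* and $g$ *challengers*. In each group, the host $p$ plays its challengers in turn, with the following outcomes.

- If $\mu_t(p)\ge1/2$, the challenger $q$ wins, so that $M_{qp}\ge1/2$. It joins $P_{i+1}$, and the group stops playing.
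- Otherwise the host wins, and its row sum grows by more than $1/2$.

Only members of $P_{i+1}$ play again. Thus no class loses twice, and the hosts beaten by a given class are distinct. No class wins more than $j+g\le r_{i+1}\le n$ times, so the series remains legal.

Let $f$ be the number of groups that send nobody to $P_{i+1}$. Their hosts have row sums at least $g/2$, so (1) gives
$$fg^2/4\le\|M\mathbf 1\|_2^2\le Q\lambda^2<Qj/4.$$
Hence $f<Qj/g^2=Q/(8gr_i)$. It follows that $|P_{i+1}|\ge Q/(8gr_i)=Q/r_{i+1}$, which completes the induction.

The pool $P_j$ is nonempty, and the row of any of its members has squared norm at least $j/4$. This contradiction proves (3).

Finally, if $\Lambda<5$, the second inequality of (2) follows from the first. Otherwise take $j=\lfloor\Lambda/5\rfloor\ge\Lambda/10$. Then $\Lambda\ge2j+3$, so $\min\{Q,n\}\ge2^{2^{2j+2}}\ge(64j)^{2^j}$, and (3) gives $\lambda^2\ge\Lambda/40$. $\square$

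At each stage, the learner can protect most challengers by withholding its trust from the hosts. This squares the fraction of classes that survive, up to a factor depending on $\lambda$. Emptying the pools faster would overload the rows of the hosts.

*Remark* 1. Internal randomness does not help. Apply the proof to the averaged rule $\mathsf E\mu_t$, and use $\mathsf E\|M\|\ge\|\mathsf EM\|$ on the resulting fixed sequence.

*Remark* 2. The upper bound fails under the weaker margin condition $\langle w_y-w_q,x\rangle\ge1$ for $q\ne y$. Let $n\ge Q$, and let each $q\ge2$ play class 1 up to $n$ times. Class $q$ wins as long as $\mu_t(q)<1/2$. Otherwise it loses and stops, at a time we call $t(q)$. The weaker condition holds, padding included, with $w_1=4e_1$ and $w_q=8(e_q-z_{t(q)})$, where $z_{t(q)}$ is omitted if $q$ never loses. Either at least $(Q-1)/2$ entries of the first row are at least $1/2$, or at least $(Q-1)/2$ rows have sum at least $n/2$. In both cases $\|M\|\ge\sqrt Q/8$.

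### 3.3 Online Learning with COAR

We now describe `COAR` (COnfusion ARbitration). Its inputs are $B\ge1$ and an integer $N\ge\min\{Q,\max_pT_p\}$. The choice $N=Q$ requires no knowledge of the class sizes. Set
$$k\doteq\lceil4B^2\rceil,\qquad\Lambda\doteq\Lambda(N),\qquad\Delta\doteq k+2\Lambda,\qquad b\doteq2\Delta,\qquad A\doteq b^{12}.$$

As in [3], each class has its own Perceptron. The difficulty is to decide what to do when several of them fire. Classes start as *juniors*, whose conflicts are settled by weights. The few classes that suffer many mistakes become *seniors*.

Conflicts between seniors are settled using a *load* $a_q$, which grows when the learner spreads on class $q$, and an undirected multigraph $G$ on $\mathcal Y$, which records wrongly named labels. Let $d_G$ be the graph distance, infinite between components, and define
$$\alpha_q\doteq\log_ba_q,\qquad\phi_p\doteq\max_{r\in\mathcal Y}\left(\tfrac32\alpha_r-d_G(p,r)\right).\tag{4}$$
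We call $\phi_p$ the *guard* of $p$. A senior $q$ is named against a senior $p$ only if $\alpha_q>\phi_p$. When this turns out to be wrong, the new edge raises the guard of $p$ and of the classes near it. The first effect bounds the degrees of $G$, and the second keeps all its subgraphs sparse.

---

**Algorithm 1** `COAR`

Initially $G$ has no edges. Every class $q$ is junior, with Perceptron $v_q=\mathbf 0$, weight $\omega_q=1$, counter $\tau_q=0$ and load $a_q=A$.

On receiving $x$, let $F=\{q:\langle v_q,x\rangle\ge1/2\}$, and let $F^s$ be the set of seniors in $F$.

1. If $F=\emptyset$, spread.
2. If $F\ne\emptyset$ and $F^s=\emptyset$, name a class $q\in F$ of largest weight.
3. If $F^s\ne\emptyset$, name a class $q\in F^s$ such that $\alpha_q>\phi_p$ for all $p\in F^s\setminus\{q\}$. If there is none, spread.

On receiving $y$, update as follows.

- (a) In case 2, if $y\in F$ and $y\ne q$, move half of $\omega_q$ to $\omega_y$.
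- (b) In case 3, if $y$ is junior, add 1 to $\tau_y$.
- (c) In case 3, if $y\in F^s$ and some $q\ne y$ was named, add the edge $\{y,q\}$ to $G$.
- (d) In case 3, if $y\in F^s$ and the learner spread, add 1 to $a_y$.
- (e) If $y$ is junior and either $\omega_y\ge2A^2$ or $\tau_y\ge2k$, make it senior.
- (f) If $y\notin F$, add $x/2$ to $v_y$. For each $p\in F\setminus\{y\}$, subtract $x/2$ from $v_p$.

---

We say that a class *errs* when (f) updates its Perceptron. The next three lemmas concern a run on a $B$-separable sequence.

**Lemma 3.** *Every class errs at most $k$ times. Every class $y$ is the label of at most $\rho\doteq5k+3+4\log_2A$ rounds in which $y\notin F$, or (a) applies, or (b) applies. There are at most $Q/A^2$ seniors.*

*Proof.* When $q$ errs, $v_q$ moves by $sx/2$, where $s=\pm1$ satisfies $s\langle v_q-w_q,x\rangle\le-1/2$. So $\|v_q-w_q\|_2^2$ drops by at least $1/2-1/4$. Since it starts at $B^2$ or less, the first claim follows. In particular, $y\notin F$ in at most $k$ rounds of label $y$.

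Update (b) applies at most $2k$ times with label $y$. Each update (a) with label $y$ multiplies $\omega_y$ by at least $3/2$, and $\omega_y$ is halved only when $y$ errs. Just before the $m$th such update, $y$ is junior, so $(3/2)^{m-1}2^{-k}<2A^2$. Hence $m\le2k+3+4\log_2A$. Adding the three counts gives $\rho$.

Let $s^*$ be the final number of seniors. The weights always sum to $Q$, and the weight of a senior never changes. So at most $Q/(2A^2)$ classes are promoted for their weight. Whenever (b) applies, some senior errs. The counters therefore sum to at most $ks^*$, and at most $s^*/2$ classes are promoted for their counter. Thus $s^*\le Q/(2A^2)+s^*/2$. $\square$

By (4), guards never decrease over time, and at all times
$$\phi_p\ge\tfrac32\alpha_p\ge18,\qquad|\phi_p-\phi_q|\le d_G(p,q).\tag{5}$$

**Lemma 4.** *The degrees of $G$ are at most $\Delta$, and every $S\subseteq\mathcal Y$ spans at most $7|S|$ edges. Consequently, the adjacency matrix of $G$ has norm at most $2\sqrt{14\Delta}$.*

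*Proof.* *Degrees.* If $F^s=\{y\}$, the learner names $y$. So each update (d) with label $y$ comes with an error of another class. This gives
$$a_y\le A+\min\{T_y,kQ\}\le A+kN\le2AN.$$
Hence $\alpha_y\le12\log_2(4N)$, and all guards stay in $[18,\,18\log_2(4N)]$.

Suppose that (c) adds the edge $\{y,q\}$ in a round of label $y$. Before the update $\phi_y<\alpha_q$, and after it $\phi_y\ge\frac32\alpha_q-1$. Since $\frac32\phi-1\ge\sqrt2\,\phi$ for $\phi\ge18$, the guard of $y$ is multiplied by at least $\sqrt2$. A class thus gains at most $2\Lambda$ edges as the true label. It gains at most $k$ as the named label, because it errs each time.

*Sparsity.* Fix $S$ and let $\Psi\doteq\sum_{u\in S}1/\phi_u$. This quantity is nonnegative, never increases, and starts at $|S|/18$.

At most $|S|$ edges join two distinct components of the induced graph $G[S]$ at the moment they are added. Consider any other edge $\{y,q\}$ inside $S$, with true label $y$, and write $\alpha=\alpha_q\ge12$. Just before it is added, $G[S]$ contains a simple path $y=u_0,u_1,\dots,u_m=q$. By (5),
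$$m\ge\phi_q-\phi_y>\alpha/2.$$
So at least $\alpha/6$ vertices $u_i$ of this path have $i\le\alpha/6$. For each of them,
$$\phi_{u_i}<\alpha+i\le\tfrac76\alpha\quad\text{before the update},\qquad\phi_{u_i}\ge\tfrac32\alpha-(i+1)\ge\tfrac54\alpha\quad\text{after it}.$$
Therefore $\Psi$ drops by at least
$$\frac\alpha6\left(\frac6{7\alpha}-\frac4{5\alpha}\right)=\frac1{105}.$$
There are at most $105|S|/18\le6|S|$ such edges, and hence at most $7|S|$ in all.

*Norm.* We use a standard orientation argument (see [8]). Every nonempty induced subgraph has a vertex of degree at most 14. Remove such vertices one by one, directing their remaining edges outwards. The adjacency matrix is then $U+U^\top$, where $U$ has row sums at most 14 and column sums at most $\Delta$. Apply (1) to $U$. $\square$

It remains to check that the guards do not make the learner spread too often.

**Lemma 5.** *Let $R$ be the final set of seniors. The final loads satisfy $\sum_{r\in R}a_r^2\le2Q$.*

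*Proof.* When (d) applies, $y$ has failed the test of case 3. So some $p\in F^s\setminus\{y\}$ satisfies $a_y\le b^{\phi_p}$. The update raises $a_y^2$ by $2a_y+1\le3b^{\phi_p}$, and $p$ errs in that round. Each class errs at most $k$ times and guards never decrease, so the final values satisfy
$$\sum_{r\in R}a_r^2\le A^2|R|+3k\sum_{p\in R}b^{\phi_p}.$$
Edges only join seniors, and at most $\Delta^i$ vertices lie at distance $i$ from a given one. By (4) and the choice $b=2\Delta$,
$$\sum_{p\in R}b^{\phi_p}\le\sum_{r\in R}a_r^{3/2}\sum_{p\in R}b^{-d_G(p,r)}\le2\sum_{r\in R}a_r^{3/2}\le\frac2{\sqrt A}\sum_{r\in R}a_r^2.$$
Now $A^2|R|\le Q$ by Lemma 3, and $\sqrt A\ge(2k)^6\ge12k$. Thus $\sum_{r\in R}a_r^2\le Q+\frac12\sum_{r\in R}a_r^2$. $\square$

**Theorem 2** (`COAR` guarantee). *Let $B\ge1$. On every $B$-separable sequence with all $T_p\ge1$ and $\min\{Q,\max_pT_p\}\le N$, `COAR` satisfies*
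$$\|\widehat{\mathcal C}\|\le c_2\,\frac{B^2+\sqrt{\Lambda(N)}}{\min_pT_p}.$$

*Proof.* A round that contributes to $M$ is either one of those counted by $\rho$ in Lemma 3, or triggers (c), or triggers (d). Split $M=M^{(1)}+M^{(2)}+M^{(3)}$ accordingly.

The row sums of $M^{(1)}$ are at most $\rho$. Each of its columns receives at most $k$ from wrongly named labels and at most $Q\rho/Q=\rho$ from spreading. So $\|M^{(1)}\|\le2\rho$ by (1).

The matrix $M^{(2)}$ is dominated entrywise by the adjacency matrix of $G$, whose norm is bounded in Lemma 4.

The matrix $M^{(3)}$ vanishes outside the rows of $R$, and $M^{(3)}_{rq}\le a_r/Q$ for $r\in R$. By Lemma 5, its Frobenius norm is at most $\sqrt2$.

Altogether,
$$\|M\|\le10k+6+96\log_2(2\Delta)+2\sqrt{14\Delta}+\sqrt2=O\big(k+\sqrt\Lambda\big),$$
and Lemma 1 concludes. $\square$

This completes the proof of Theorem 1. The constants are large: the role of `COAR` is to show that the lower bound has the right order.

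Theorem 2 also has a counterpart in the stochastic model of [15]. Fix the labels $\boldsymbol y$, and draw the $X_t\sim D_{X|y_t}$ independently. The *online confusion risk* $\mathcal C_{\boldsymbol\ell,\boldsymbol y}(\mathbf h)$ is obtained from $\widehat{\mathcal C}$ by replacing each loss with its expectation given the past. The following is proved in the appendix.

**Corollary 1.** *Suppose that all $T_p\ge1$ and that the sample is almost surely $B$-separable, with $B\ge1$. For any $\delta\in(0,1]$, with probability at least $1-\delta$, `COAR` with $N=Q$ satisfies*
$$\|\mathcal C_{\boldsymbol\ell,\boldsymbol y}(\mathbf h)\|\le c_2\,\frac{B^2+\log(Q/\delta)}{\min_pT_p}.$$

## 4 Restricted Learners

`COAR` sometimes spreads, and its hypotheses are not linear. We show here that neither feature can be dropped. Define $V_{\rm single}$ as in Definition 2, but over deterministic algorithms that name a label in every round. Define $V_{\rm lin}$ over algorithms whose hypotheses are linear, of any norm.

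**Theorem 3.** *Let $B\ge12$ and $\Gamma\doteq\min\{n,\log_2Q\}$. Then*
$$\frac{\sqrt{\Gamma/2}}{n}\le V_{\rm single}(Q,n,B)\le c_2\,\frac{B^2+B\sqrt\Gamma}{n}.$$

*Proof.* The lower bound adapts the halving adversary of online load balancing [2]. Run a knockout tournament among $2^{\lfloor\Gamma\rfloor}$ classes, in which every match is won by a class that the learner did not name. This series is legal. The row of the final winner has integer entries summing to $\lfloor\Gamma\rfloor$, so its squared norm is at least $\lfloor\Gamma\rfloor\ge\Gamma/2$.

For the upper bound, run `COAR` without promotions. When $F=\emptyset$, name the labels in cyclic order instead of spreading. There are at most $kQ$ such rounds, so every column sum of $M$ is at most $2k$. If (a) applies $m$ times with a given label, then $(3/2)^m2^{-k}\le Q$. So every row sum is at most $\min\{n,3k+2\log_2Q\}\le3k+2\Gamma$. Apply (1) and Lemma 1. $\square$

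Linearity costs much more, because a very small perturbation of the input forces a constant hinge loss. The next lemma is proved in the appendix.

**Lemma 6.** *Fix a linear hypothesis $h$, an index $i$, and a set $P\subseteq\mathcal Y$ with $|P|>Q/2$. Draw $y\in P$ and $\varepsilon\in\{-1,1\}^Q$ uniformly and independently, and let $x=(e_y+\frac4Q\varepsilon+z_i)/4$. Then $\mathsf E\sum_{q\ne y}\ell_q(h,x)\ge1/4$.*

Recall from [15] that the *confusion risk* $\mathcal C_{\boldsymbol\ell}(h)$ has zero diagonal and off-diagonal entries $\mathsf E_{X|p}\ell_q(h,X)$.

**Theorem 4.** *Let $Q\ge4$ and $B\ge12$.*

1. *$V_{\rm lin}(Q,n,B)\ge c_1\min\{1,QB^2/n\}$.*
2. *Fix $\boldsymbol y\in\mathcal Y^T$ and any procedure, online or not, that maps a sample to a linear hypothesis $\widehat h$. There are distributions $D_{X|p}$ whose labelled supports are $B$-separable and for which $\mathsf E\|\mathcal C_{\boldsymbol\ell}(\widehat h)\|\ge c_1\min\{1,Q^2B^2/T\}$.*
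3. *On $\mathcal S(Q,n,B)$, one pass of `COPA` from zero, with cost $C\ge n^2$ in [15, Eq. (17)], gives $\|\widehat{\mathcal C}\|\le B\sqrt{2Q/n}$.*

*Proof.* Let $m=\lfloor\kappa Q^2/16\rfloor\ge\kappa Q^2/32$. For $1\le i\le m$, let $\xi_i=\frac4Q\varepsilon_i$, where the $\varepsilon_i$ are independent uniform sign vectors. These $\xi_i$ satisfy the conditions of Lemma 2.

*Part 1.* For $t\le m'\doteq\min\{m,\lceil nQ/2\rceil\}$, draw $y_t$ uniformly among the classes seen fewer than $n$ times. There are more than $Q/2$ of them. Present $(e_{y_t}+\xi_t+z_t)/4$, and pad the sequence afterwards. By Lemma 6 and (1), $\mathsf E\|\widehat{\mathcal C}\|\ge m'/(4Qn)$, and some realization attains this value or more.

*Part 2.* Let $\eta=\min\{1,m/(2T)\}$ and $\xi_0=\mathbf 0$. A point of class $p$ is $(e_p+\xi_i+z_i)/4$, where $i$ is uniform in $\{1,\dots,m\}$ with probability $\eta$, and $i=0$ otherwise. A given index $i\ge1$ is absent from the sample with probability at least $1-T\eta/m\ge1/2$. Conditionally on its absence, $\varepsilon_i$ is uniform and independent of $\widehat h$. Lemma 6 with $P=\mathcal Y$ then gives
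$$\mathsf E\,\mathbf 1^\top\mathcal C_{\boldsymbol\ell}(\widehat h)\mathbf 1/Q\ge\eta/8.$$
Apply (1), and fix signs for which the conditional expectation is at least this large.

*Part 3.* We follow the usual passive-aggressive analysis [4]. Let $L_t(W)$ be the vector of losses of $W=(w_q)_q$ on $x_t$, over the labels $q\ne y_t$. The iterate $W_t$ minimizes
$$\tfrac12\|W-W_{t-1}\|_F^2+\tfrac{C}{2n^2}\|L_t(W)\|_2^2$$
subject to $\sum_qw_q=\mathbf 0$. Let $W^*$ be the separating classifier. Strong convexity and $C\ge n^2$ give
$$\|W^*-W_{t-1}\|_F^2-\|W^*-W_t\|_F^2\ge\|W_t-W_{t-1}\|_F^2+\|L_t(W_t)\|_2^2\ge\tfrac12\|L_t(W_{t-1})\|_2^2,$$
where the last step uses that $L_t$ is 1-Lipschitz. Sum over $t$ and apply Jensen's inequality to each row of $\widehat{\mathcal C}$. This yields
$$\|\widehat{\mathcal C}\|_F^2\le\frac1n\sum_t\|L_t(W_{t-1})\|_2^2\le\frac{2QB^2}n.\qquad\square$$

Linear learners thus need $\Theta(QB^2)$ examples per class to bring the hinge confusion below a small constant, and `COPA` attains this order. Part 2 covers averaging and multiple passes, so no sharper concentration inequality can remove this requirement from the guarantee of [15] for `COPA`. These lower bounds concern the hinge confusion, which is the quantity that guarantee controls. They do not bound the 0–1 confusion of the arg max prediction from below.

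## 5 Conclusion

We have determined, up to universal constants, the minimax online confusion on balanced sequences that have zero hinge loss. The number of classes enters only through a term of order $\sqrt{\log\log\min\{Q,n\}}/n$, and no algorithm avoids that term. For fixed $B$, the freedom to spread turns a logarithm of $Q$ into an iterated logarithm, through a squaring recursion like the one in balanced allocations [1].

Several questions remain. Our iterated-logarithm lower bound uses an adversarial sequence, and we do not know the exact rate for i.i.d. data. Theorem 3 leaves a gap in the dependence on $B$, and Theorem 4 leaves one when $n\gg QB^2$. Finally, Theorem 2 treats unequal classes through their smallest size only, and a rate that is sharp for every profile $(T_1,\dots,T_Q)$ would say more about class imbalance.

## Appendix

*Proof of Lemma 2.* Each point has squared norm at most $((1+\sqrt8)^2+1)/16<1$. Put
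$$u_q=e_q-\sum_i\xi_{i,q}z_i,\qquad w_q=4\gamma\sum_{r\ne q}(u_q-u_r).$$
The inner product $\langle u_q,e_p+\xi_i+z_i\rangle$ equals 1 if $q=p$ and 0 otherwise. So $\langle w_q,x\rangle=-\gamma$ at every point $x$ of label $p\ne q$. The $w_q$ sum to zero. Since $\|u_q\|_2^2\le1+\kappa$, we have $\|w_q\|_2^2\le64(1+\kappa)\le128\kappa\le B^2$. $\square$

*Proof of Corollary 1.* Let the matrix $H$ count wrongly named labels, and let $\sigma_p$ count the rounds of label $p$ in which the learner spreads. By Lemmas 3 to 5, $H$ has row sums at most $\rho+\Delta$ and column sums at most $k$, and $\|\sigma\|_2\le(\rho+\sqrt2)\sqrt Q$.

For a sum $Z=\sum_tI_t$ of adapted indicators, write $\bar Z=\sum_t\bar I_t$, where $\bar I_t$ is the mean of $I_t$ given the past. The conditional mean of $e^{-I_t}$ is $1-(1-e^{-1})\bar I_t\le e^{-\bar I_t/2}$. Hence $\mathsf Ee^{\bar Z/2-Z}\le1$.

Let $\beta=\ln(3Q/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, we have $\bar Z\le2Z+2\beta$ for every row sum of $H$, every column sum of $H$, and every $\sigma_p$. Entrywise, $\bar M\le\bar H+\bar\sigma\mathbf 1^\top/Q$. So (1) gives
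$$\|\bar M\|\le2\sqrt{(\rho+\Delta+\beta)(k+\beta)}+2(\rho+\sqrt2+\beta)=O(k+\beta).$$
The losses of `COAR` are at most twice its probabilities, so $\|\mathcal C_{\boldsymbol\ell,\boldsymbol y}(\mathbf h)\|\le2\|\bar M\|/\min_pT_p$. $\square$

*Proof of Lemma 6.* Let $\theta=4/Q$. For $u\in\mathbb R^Q$, put $f_q(u)=\langle w_q,(u+z_i)/4\rangle+\gamma$, where the $w_q$ define $h$. These functions are affine, and they sum to $Q\gamma\ge1$. Let $g_q$ be the gradient of $f_q$.

Let $\bar e$ be the mean of the $e_p$ over $P$, and $\bar e^{(q)}$ their mean over $P\setminus\{q\}$, which is nonempty because $|P|\ge2$. Then $\|\bar e^{(q)}-\bar e\|_1\le2/|P|\le\theta$, so
$$f_q(\bar e^{(q)})\ge f_q(\bar e)-\theta\|g_q\|_\infty.$$

Choose a coordinate $j$ and a sign $s$ with $s\,g_{q,j}=\|g_q\|_\infty$. The event $\{y\ne q,\ \varepsilon_j=s\}$ has probability at least $1/4$. Conditionally on it, $f_q(e_y+\theta\varepsilon)$ has mean $f_q(\bar e^{(q)})+\theta\|g_q\|_\infty\ge f_q(\bar e)$. By Jensen's inequality, label $q$ contributes at least $\frac14|f_q(\bar e)|_+$ to the expected loss. Summing over $q$ gives at least $1/4$. $\square$
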